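# One-Shot Averaging of TD(0) Last Iterates: the Optimal Speedup Is $N^{5/2}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much can be gained when $N$ agents run TD(0) independently and combine their last iterates once. Identical agents gain at most a factor of $N$ in worst-case convergence time. We show that agents who stop at different, predetermined times can gain a factor of $N^{5/2}$, and that no deterministic step-sizes in $[0,1]$ and no linear combination of the iterates can do better. Our bounds match up to absolute constants, jointly in the number of agents, the number of iterations and the discount factor. We also find the speedup of each pattern of stopping times: it is $N$ divided by the third absolute moment of the pattern's exponential sum.

## I. Introduction

Liu and Olshevsky [1] showed that temporal difference (TD) learning can be parallelized with a single averaging step. In their method, $N$ agents run identical copies of TD(0), and the variance in the error bound is divided by $N$.

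That method has two outputs. The first is averaged over both time and agents, and its guarantees do not depend on the conditioning of the features. The second is the network average of the last iterates, and its only guarantee deteriorates with the conditioning.

This raises two questions. Can averaging over agents replace averaging over time? And is the factor $N$ a limit of one-shot averaging, or only a consequence of making the agents identical? We answer both, using the sampling model and error measure of [1].

### A. Related Literature

Tian, Paschalidis and Olshevsky [2] extended [1] to TD($\lambda$) and Markov sampling. We use their decomposition of the error into a bias and $N$ independent fluctuations. Speedups for federated methods with repeated communication appear in [3], [4]. All of these speedups are linear in $N$. Woo, Joshi and Chi [5] showed that differences between agents can help Q-learning by improving coverage. Our agents, by contrast, all sample from the same distribution.

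The error measure comes from [6], [7]. Conditioning-free bounds for a single agent are proved for time averages in [7]–[10], while the recent last-iterate bounds of [11] depend on the conditioning. Last-iterate bounds on a different quantity, the residual of a cocoercive system, are given in [12]. Stability of TD(0) with step-sizes independent of the discount factor is known from [13], [10].

Golowich et al. [14] showed that last iterates can be slower than time averages in saddle-point problems. Like them, we evaluate the polynomial of a method at nearly imaginary eigenvalues. Here the matrix must also come from a Markov chain with bounded features, and the bound must survive cancellation among agents. We credit the tools from harmonic analysis where they are used.

### B. Our contributions

We prove a lower bound for every one-shot linear combination of last iterates, including combinations with negative weights. We then attain it using one common step-size, equal weights and staggered stopping times.

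We also give a formula for the speedup of any fixed pattern of stopping times. Equal times give $N$, evenly spaced times give $N^2$, and times with distinct pairwise sums give $N^{5/2}$. We know of no earlier superlinear speedup for one-shot averaging of TD methods.

Throughout, the baseline is the last iterate of a single optimally tuned agent. It is the case $N=1$ of the same bounds.

## II. Preliminaries

We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and $a\asymp b$ if $a\lesssim b\lesssim a$. Unmarked norms are Euclidean or operator norms, and $\|\cdot\|_F$ is the Frobenius norm.

### A. Markov Decision Processes

Consider a finite MDP with rewards $r(s,a,s')$, discount factor $\gamma\in(0,1)$ and a fixed policy. Let $P$ be the induced transition matrix, and let $H=1/(1-\gamma)$.

**Assumption 1.** $P$ is irreducible and aperiodic.

With $\pi$ the stationary distribution, define
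$$\|V\|_D^2=\sum_s\pi_sV(s)^2,\qquad \|V\|_{\rm Dir}^2=\frac12\sum_{s,s'}\pi_sP(s,s')(V(s)-V(s'))^2 .$$
A *sample* is a tuple $(s,s',r)$ obtained by drawing $s\sim\pi$ and following the policy for one step.

### B. Temporal Difference Learning

Values are approximated by $V_\theta(s)=\phi(s)^\top\theta$, where $\phi(s)\in\mathbb R^K$.

**Assumption 2.** $\|\phi(s)\|\le1$ for all $s$, and $\Sigma=E[\phi(s)\phi(s)^\top]$ is invertible.

The TD matrix and the TD fixed point are
$$A=E[\phi(s)(\phi(s)-\gamma\phi(s'))^\top],\qquad \theta^*=A^{-1}E[r\,\phi(s)].$$
As in [1], the error of $\theta$ is $f(\theta-\theta^*)$, where
$$f(x)=(1-\gamma)\|V_x\|_D^2+\gamma\|V_x\|_{\rm Dir}^2=x^\top Ax .$$
The last equality follows by expanding the square.

All runs start at zero. We normalize the initial distance and the noise.

**Assumption 3.** $\|\theta^*\|\le1$ and $\sigma^2:=E[(r-(\phi(s)-\gamma\phi(s'))^\top\theta^*)^2]\le1$.

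A *problem* is an MDP, policy and feature map satisfying Assumptions 1–3. It may have any number of states and features.

### C. The Distributed Model

Samples are independent across agents and across time. A *scheme* consists of deterministic step-sizes $\alpha_{v,t}\in[0,1]$ and weights $w_v\in\mathbb R$. These may depend on $N$, $T$ and $\gamma$, but not otherwise on the problem.

> **Algorithm 1: Parallel TD(0) with individual schedules**
>
> 1. Each agent $v=1,\dots,N$ sets $\theta_v(0)=0$.
> 2. For $t=0,\dots,T-1$, agent $v$ draws a sample $(s,s',r)$ and sets
> $$\theta_v(t+1)=\theta_v(t)+\alpha_{v,t}\big(r-(\phi(s)-\gamma\phi(s'))^\top\theta_v(t)\big)\phi(s).$$
> 3. Return $\bar\theta=\sum_vw_v\theta_v(T)$.

The worst-case error of a scheme is
$$\mathcal E_\gamma=\sup E f(\bar\theta-\theta^*),$$
where the supremum is over all problems with discount factor $\gamma$.

A scheme is *staggered* if $w_v=1/N$ and agent $v$ uses a common step-size $\alpha$ for its first $T_v$ steps and then stops. The stopping times $T_v$ are integers in $[T/2,T]$.

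## III. Convergence Analyses of Our Method

Define
$$h=\min\{T^{1/5},H^{1/2}\},\qquad \mathcal R(N,T)=\frac{\sqrt{N+h}}{N\sqrt T}.$$
Equivalently,
$$\mathcal R(N,T)\asymp\frac1{\sqrt{NT}}+\frac1N\min\Big\{\frac1{T^{2/5}},\frac{H^{1/4}}{T^{1/2}}\Big\}.\tag{1}$$

**Theorem 1.**

**(a)** For all $N,T,\gamma$, every scheme satisfies
$$\mathcal E_\gamma\gtrsim\mathcal R(N,T).$$
If all agents use the same step-size sequence and $w_v=1/N$, then $\mathcal E_\gamma\gtrsim\mathcal R(1,NT)$.

**(b)** Let $N\le T$ and $\alpha=\frac14\sqrt{(N+h)/T}$. For at least half of all lists $(T_1,\dots,T_N)$, the staggered scheme satisfies
$$\mathcal E_\gamma\lesssim\mathcal R(N,T).$$

**(c)** Fix positive integers $Q$ and $j_1,\dots,j_N\in[Q/2,Q]$, and put
$$\Psi(z)=\frac1N\sum_vz^{j_v},\qquad \kappa=\int_0^1|\Psi(e^{2\pi ix})|^3\,dx .$$
For all sufficiently large multiples $T$ of $Q$, the staggered scheme with $T_v=j_vT/Q$ satisfies
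$$\inf_{0<\alpha\le1}\ \sup_\gamma\ \mathcal E_\gamma\asymp\Big(\frac{\kappa}{NT}\Big)^{2/5}.$$
The threshold for $T$ depends on the pattern, but the implied constants do not.

**The optimal speedup.** Let $N\le1/\epsilon$. By parts (a) and (b), the number of iterations needed to guarantee error $\epsilon$ is of order
$$\frac1{N\epsilon^2}+\min\Big\{\frac1{(N\epsilon)^{5/2}},\frac{\sqrt H}{(N\epsilon)^2}\Big\}.$$
Comparing with $N=1$ gives the following.

- For long horizons, $H\ge1/\epsilon$, the optimal speedup is of order $\min\{N^{5/2},N/\sqrt\epsilon\}$. This is $N^{5/2}$ whenever $\epsilon\le N^{-3}$.
- For fixed $\gamma$ and $\epsilon\le1/(NH)$, it is of order $N\min\{N,\sqrt H\}$.
- With identical agents it is always $O(N)$.

**The role of the pattern.** In part (c), the speedup is of order $N/\kappa$.

| Stopping times | $\kappa$ | Speedup |
|---|---|---|
| all equal | $1$ | $\asymp N$ |
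| $j_v=N+v$, with $Q=2N$ | $\asymp N^{-1}$ | $\asymp N^2$ |
| $j_v=Q-2Nv^2-v$, with $Q=6N^3$ | $\asymp N^{-3/2}$ | $\asymp N^{5/2}$ |

To check the second row, note that distinct $j_v$ give $\kappa\le\int|\Psi|^2=1/N$. For consecutive $j_v$, we also have $|\Psi(e^{2\pi ix})|\ge2/\pi$ when $|x|\le1/(2N)$.

The third row is a standard Sidon set. If $j_a+j_b=j_c+j_d$, reduction modulo $2N$ gives $a+b=c+d$. Then $a^2+b^2=c^2+d^2$, so $\{a,b\}=\{c,d\}$. Hence $\int|\Psi|^4\le2/N^2$, and Hölder's inequality gives $N^{-3/2}\le\kappa\le(2/N^2)^{3/4}$.

**Why staggering helps.** The bias of TD(0), summed over time, is bounded, but it can arrive in short bursts. One burst can hit all agents that stop together, and a periodic train of bursts can hit all evenly spaced agents. Irregular stopping times are harder to hit. The formula for $\kappa$ measures how much harder.

**Scope.** These are worst-case results about last iterates under schedules fixed in advance. A single agent that averages over time, or draws a fresh random stopping time, has expected error at most $1/(\alpha T)+10\alpha$ for $\alpha\le1/2$, by Lemmas 1 and 2 below. Thus our method does not beat time averaging applied to all $NT$ samples.

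What the theorem shows is that, for $N\le T$, *averaging over agents attains the rate $(NT)^{-1/2}$ without any time averaging exactly when $N\gtrsim h$.* Nonlinear aggregation and data-dependent step-sizes are not covered. We have not optimized the constants.

## IV. Proof of our main result

Let $S=(A+A^\top)/2$ and $Y=S^{1/2}$, so that $f(x)=\|Yx\|^2$. For an agent's sample at time $t$, write
$$A_t=\phi(s)(\phi(s)-\gamma\phi(s'))^\top,\qquad \zeta_t=r\phi(s)-A_t\theta^*.$$
Then $E\zeta_t=0$ and $E\|\zeta_t\|^2\le1$. Dropping the agent index,
$$\theta(t+1)-\theta^*=(I-\alpha_tA_t)(\theta(t)-\theta^*)+\alpha_t\zeta_t.\tag{2}$$

The first three lemmas give the upper bounds. In them the step-size is a constant $\alpha\in(0,1/2]$, and
$$B=I-\alpha A,\qquad \Pi_n=(I-\alpha A_{n-1})\cdots(I-\alpha A_0).$$

**Lemma 1.** We have $\operatorname{tr}\Sigma\le1$ and $\Sigma/H\preceq S\preceq2I$. Moreover, $A=\Sigma^{1/2}CY$ with $\|C\|^2\le2$, and $E\|A_tx\|^2\le2f(x)$. Finally, $\|B\|\le1$, and each of
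$$\alpha\sum_{n\ge0}f(B^nx),\qquad \alpha\sum_{n\ge0}f((B^\top)^nx),\qquad \alpha\sum_{n\ge0}Ef(\Pi_nx)$$
is at most $\|x\|^2$.

*Proof.* Put $V=V_x$. Both $s$ and $s'$ have law $\pi$, and $f(x)=\|V\|_D^2-\gamma E[V(s)V(s')]$. Together with Assumption 2, this gives the bounds on $\Sigma$ and $S$. It also gives
$$E(V(s)-\gamma V(s'))^2=E(V(s')-\gamma V(s))^2=2f(x)-(1-\gamma^2)\|V\|_D^2\le2f(x).$$
Hence $\|Ax\|^2\le E\|A_tx\|^2\le2f(x)$. By Cauchy–Schwarz, $|z^\top Ax|\le\sqrt2\|\Sigma^{1/2}z\|\|Yx\|$, which is the factorization. Since $A^\top=E[\phi(s')(\phi(s')-\gamma\phi(s))^\top]$, we also have $\|A^\top x\|^2\le2f(x)$.

Each of $\|Bx\|^2$, $\|B^\top x\|^2$ and $E\|(I-\alpha A_t)x\|^2$ is therefore at most
$$\|x\|^2-2\alpha f(x)+2\alpha^2f(x)\le\|x\|^2-\alpha f(x).$$
Telescoping finishes the proof. ∎

**Lemma 2.** For every $n$, $Ef(\theta(n)-E\theta(n))\le10\alpha$.

*Proof.* Put $x=-\theta^*$. By (2), $\theta(n)-E\theta(n)=U_1+U_2$, where
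$$U_1=\alpha\sum_{j<n}(I-\alpha A_{n-1})\cdots(I-\alpha A_{j+1})\zeta_j,$$
$$U_2=\Pi_nx-B^nx=-\alpha\sum_{j<n}B^{n-1-j}(A_j-A)\Pi_jx .$$

The cross terms in $Ef(U_1)$ vanish upon integrating out the earlier $\zeta_j$. Thus $Ef(U_1)=\alpha^2\sum_{j<n}Ef(\Pi_j\zeta)$, where $\zeta$ is an independent copy of $\zeta_0$. By Lemma 1, this is at most $\alpha$.

The terms of $U_2$ are martingale differences. Hence $E\|U_2\|^2\le2\alpha^2\sum_jEf(\Pi_jx)\le2\alpha$, and so $Ef(U_2)\le4\alpha$. Now use $f(U_1+U_2)\le2f(U_1)+2f(U_2)$. ∎

By independence of the agents, a staggered scheme satisfies
$$Ef(\bar\theta-\theta^*)\le f(\bar x)+\frac{10\alpha}N,\qquad \bar x=\frac1N\sum_vB^{T_v}\theta^*.\tag{3}$$

The next lemma bounds the bias $f(\bar x)$ in terms of
$$\rho(y)=\Big|\frac1N\sum_ve^{iyT_v/T}\Big| .$$
Integrals in $y$ are over $[-\pi T,\pi T]$ unless stated otherwise. The $L^1$ estimate in the proof adapts the elementary direction of Peller's theorem on trace-class Hankel operators [15].

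**Lemma 3.** Let $\tau=\alpha T$. For every problem and every $L>0$,
$$\tau f(\bar x)\lesssim1+\frac\tau{L^2}+\mathcal I(L),\qquad \mathcal I(L):=\int\rho(y)^2\,\mathbf 1\{|y|\le L\rho(y)\}\,dy,\tag{4}$$
and
$$\tau f(\bar x)\lesssim\int\frac{\rho(y)^2}{1+y^2/H}\,dy.\tag{5}$$

*Proof.* For a finitely supported sequence $c$, set $\hat c(y)=(2\pi T)^{-1/2}\sum_nc_ne^{iny/T}$. Then $\int|\hat c|^2=\sum_n|c_n|^2$.

*Step 1: passing to frequencies.* Choose a unit vector $z$ with $z^\top Y\bar x=\sqrt{f(\bar x)}$. Let $n_0=\lfloor T/4\rfloor$, and define
$$g_n=\sqrt\alpha\,z^\top YB^{n_0+n}\theta^*\quad(n\ge0),\qquad g_n=0\quad(n<0).$$
Lemma 1 gives $\sum_n g_n^2\le1$. Introduce the window
$$\chi_n=\frac{\#\{(t,u):0\le t\le n_0,\ 0\le u\le T,\ t+u=n\}}{n_0+1}.$$
It takes values in $[0,1]$, equals $1$ on $[n_0,T]$, and satisfies $|\chi_n-\chi_{n+1}|\le4/T$.

Put $\psi=|\widehat{\chi g}|$, so that $\int\psi^2\le1$. Every $T_v-n_0$ lies in $[n_0,T]$. Fourier inversion therefore gives
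$$\sqrt{\tau f(\bar x)}=\frac{\sqrt T}N\sum_v(\chi g)_{T_v-n_0}\le\int\rho\psi.\tag{6}$$

Let $d_n=g_n-g_{n+1}$. Then
$$\chi_ng_n-\chi_{n+1}g_{n+1}=\chi_nd_n+(\chi_n-\chi_{n+1})g_{n+1}.$$
Take transforms and use $|1-e^{-iy/T}|\ge|y|/(2T)$. This yields
$$|y|\psi\le F_1+F_2,\qquad F_1=2T|\widehat{\chi d}|,\tag{7}$$
where $F_2\ge0$ and $\|F_2\|_{L^2}\le8$.

*Step 2: $\|F_1\|_{L^1}\lesssim\sqrt\tau$.* Since $I-B=\alpha\Sigma^{1/2}CY$, we have $d_{t+u}=\sqrt\alpha\,a_t^\top b_u$ for $t,u\ge0$, where
$$a_t=\sqrt\alpha\,\Sigma^{1/2}(B^\top)^tYz,\qquad b_u=\sqrt\alpha\,CYB^{n_0+u}\theta^*.$$
Lemma 1 gives $\sum_u\|b_u\|^2\le2$. Applied to the columns of $\Sigma^{1/2}$, it also gives
$$\sum_t\|a_t\|^2\le\alpha\sum_t\|YB^t\Sigma^{1/2}\|_F^2\le\operatorname{tr}\Sigma\le1.$$
Restrict $a$ to $[0,n_0]$ and $b$ to $[0,T]$. Then
$$\widehat{\chi d}=\frac{\sqrt{2\pi\tau}}{n_0+1}\,\hat a^\top\hat b,$$
and Cauchy–Schwarz proves the claim.

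*Step 3: $\|F_1\|_{L^2}\lesssim\sqrt H$.* For unit vectors $x,x'$, Lemma 1 and Cauchy–Schwarz give
$$(n_0+1)\,x'^\top(I-B)B^{n_0}x=\alpha\sum_{t=0}^{n_0}\big((B^\top)^tx'\big)^\top AB^{n_0-t}x\le\sqrt{2H}.$$
Here we used $\Sigma\preceq HS$. Applying Lemma 1 once more,
$$\sum_{n\ge0}d_n^2\le\|(I-B)B^{n_0}\theta^*\|^2\le\frac{32H}{T^2}.$$
Parseval's identity proves the claim.

*Step 4: conclusion.* Split the integral in (6) into three regions.

- The region $|y|\le1$ contributes at most $\sqrt2$.
- The region $|y|\le L\rho(y)$ contributes at most $\sqrt{\mathcal I(L)}$.
- Elsewhere, (7) gives $\rho\psi\le F_1/L+F_2/|y|$ with $|y|>1$. This contributes $O(\sqrt\tau/L+1)$.

This proves (4). By (7) and Step 3, $\int(1+y^2/H)\psi^2\lesssim1$. Applying Cauchy–Schwarz in (6) proves (5). ∎

We turn to the tools for the lower bounds. For an arbitrary scheme, define
$$\tau_v=\sum_t\alpha_{v,t},\qquad p_v(\lambda)=\prod_t(1-\alpha_{v,t}\lambda),$$
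$$p(\lambda)=1-\sum_vw_v(1-p_v(\lambda)),\qquad W(\lambda)=\sum_v|w_v|(1-p_v(\lambda)).$$
For $\lambda\in[0,1]$, we have $0\le p_v(\lambda)\le e^{-\lambda\tau_v}$ and $W(\lambda)\ge1-p(\lambda)$.

By (2), $E\bar\theta-\theta^*=-p(A)\theta^*$. Jensen's inequality gives
$$Ef(\bar\theta-\theta^*)\ge f(p(A)\theta^*).\tag{8}$$

**Lemma 4.** If $1/\lambda$ is a positive integer, then
$$\mathcal E_\gamma\ge\lambda p(\lambda)^2\qquad\text{and}\qquad \mathcal E_\gamma\ge\frac{W(\lambda)^2}{\lambda NT}.$$

*Proof.* Let $K=1/\lambda$. Take $2K$ states with features $\pm e_1,\dots,\pm e_K$ and uniform transitions, so that $A=\lambda I$. The policy picks an action $a=\pm1$ uniformly, and the action does not affect the transition. Set
$$r=(\phi(s)-\gamma\phi(s'))^\top e_1+a.$$
Then $\theta^*=e_1$ and $\sigma^2=1$. The first bound is (8).

Given all the states, $\bar\theta$ is an affine function of the $NT$ independent signs $a$. By (2), the sign of agent $v$ at time $t$ has coefficient
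$$w_v\alpha_{v,t}(I-\alpha_{v,T-1}A_{T-1})\cdots(I-\alpha_{v,t+1}A_{t+1})\phi(s),$$
where $s$ is that agent's state at time $t$. Conditioning on $s$ and using Jensen's inequality, its expected squared norm is at least $c_{v,t}^2$, where
$$c_{v,t}=|w_v|\alpha_{v,t}\prod_{u>t}(1-\alpha_{v,u}\lambda).$$
Telescoping gives $\sum_{v,t}c_{v,t}=W(\lambda)/\lambda$. Therefore $\mathcal E_\gamma\ge\lambda\sum_{v,t}c_{v,t}^2\ge W(\lambda)^2/(\lambda NT)$. ∎

The next lemma turns a matrix into a Markov chain.

**Lemma 5.** Let $G$ be a real $K\times K$ matrix with $x^\top Gx\ge\|x\|^2$ for all $x$. Suppose that
$$5\|G\|_F^2\le\ell,\qquad 24\|G\|^2\le H.$$
Then, for any $\theta^*$ with $\|\theta^*\|\le1$, some problem with discount factor $\gamma$ has TD matrix $G/\ell$ and fixed point $\theta^*$.

*Proof.* We build disjoint components, each with a mass and an internal move that preserves its uniform distribution. Let $\pi$ spread each mass uniformly over its component. The chain makes the internal move with probability $\gamma$, and otherwise draws a new state from $\pi$. It is irreducible and aperiodic, with stationary distribution $\pi$.

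The features will have mean zero. Consequently, $A$ is the mass-weighted sum of the components' TD matrices, computed with discount factor $\gamma^2$. Note that $\|G\|\ge1$, so $H\ge24$ and $\gamma^2\ge1/2$.

*The skew part.* Split $G=G_s+G_a$ into its symmetric and skew parts. There are orthonormal vectors $u_j,u_j'$ and numbers $0<b_j\le\|G\|$ with
$$G_a=\sum_jb_jZ_j,\qquad Z_j=u_j'u_j^\top-u_ju_j'^\top .$$
Let $E_j$ be the projection onto the span of $u_j,u_j'$. Put
$$n_j=\max\{4,\lceil8b_j\rceil\},\qquad \vartheta_j=\frac{2\pi}{n_j},\qquad \omega_j=\frac{b_j}{\ell\gamma^2\sin\vartheta_j}.$$
Component $j$ is a directed cycle of length $n_j$ and mass $2\omega_j$. Its $k$th state has feature $\cos(k\vartheta_j)u_j+\sin(k\vartheta_j)u_j'$. Its contribution to $A$ is
$$\omega_j(1-\gamma^2\cos\vartheta_j)E_j+\frac{b_j}\ell Z_j .$$

Since $\sin\vartheta_j\ge4/n_j$ and $n_j\le4+8b_j$,
$$\ell\omega_j\le\frac{b_jn_j}2\le1+5b_j^2\le6\|G\|^2 .$$
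Since $\tan(\pi/n_j)\le4/n_j$,
$$\ell\omega_j(1-\gamma^2\cos\vartheta_j)=(1-\gamma^2)\ell\omega_j+b_j\tan\frac\pi{n_j}\le\frac{12\|G\|^2}H+\frac12\le1 .$$
The cycles thus contribute $G_a/\ell$, plus a symmetric matrix between $0$ and $I/\ell$.

*The symmetric part.* Because $G_s\succeq I$, the part of $G/\ell$ still missing is positive semidefinite. Write it as $\sum_im_ix_ix_i^\top$ with unit vectors $x_i$ and $m_i>0$. Then $\sum_im_i\le\operatorname{tr}G_s/\ell$.

For each $i$, add a two-state component with mass $m_i$, features $\pm x_i$ and a uniformly random internal move. It contributes $m_ix_ix_i^\top$.

*The total mass.* The eigenvalues of $G_s$ are at least $1$, so $K\le\operatorname{tr}G_s\le\|G_s\|_F^2$. The mass used is therefore at most
$$\frac{K+5\|G_a\|_F^2+\operatorname{tr}G_s}{\ell}\le\frac{5\|G\|_F^2}\ell\le1 .$$
Put any remaining mass on one state with feature zero.

Now $A=G/\ell$ is invertible, so the features span $\mathbb R^K$. The rewards $r=(\phi(s)-\gamma\phi(s'))^\top\theta^*$ give the fixed point $\theta^*$ and $\sigma=0$. ∎

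We now choose $G$ so that a prescribed set of frequencies contributes coherently to the error. Call a finite set $J\subset\mathbb Z$ with $0\in J=-J$ *admissible for $\ell$* if
$$\sum_{k\in J}(1+k^2)\le10^{-4}\ell,\qquad \max_{k\in J}(1+k^2)\le10^{-4}H .$$

**Lemma 6.** Let $J$ be admissible for $\ell$, and let $\lambda_k=(2-2\pi ik)/\ell$. Then
$$\mathcal E_\gamma\ge\frac1{3\ell}\sum_{k\in J}|p(\lambda_k)|^2.\tag{9}$$
Moreover, the exponential sum $q_k=1-\sum_vw_v(1-e^{-\tau_v\lambda_k})$ satisfies
$$|p(\lambda_k)-q_k|\le\frac{40(1+k^2)}\ell\,W(2/\ell)\qquad(k\in J).\tag{10}$$

*Proof.* Consider the real subspace of $L^2[0,1]$ formed by the functions
$$g(u)=e^{-u}\sum_{k\in J}c_ke^{2\pi iku},\qquad c_{-k}=\overline{c_k}.$$
Identify it isometrically with $\mathbb R^{|J|}$. The operator $Gg=g-g'$ preserves this space and multiplies $c_k$ by $\ell\lambda_k$. Since $g(1)=g(0)/e$,
$$\langle g,Gg\rangle=\|g\|^2+\frac{1-e^{-2}}2g(0)^2\ge\|g\|^2+\frac{g(0)^2}3.\tag{11}$$

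We have $\|c\|/e\le\|g\|\le\|c\|$, even for unrestricted complex coefficients. So $G$ is diagonalized by a matrix with condition number at most $e$. Since $|\ell\lambda_k|^2\le40(1+k^2)$,
$$\|G\|^2\le300\max_{k\in J}(1+k^2),\qquad \|G\|_F^2\le300\sum_{k\in J}(1+k^2).$$
Lemma 5 therefore applies.

We may assume that some $p(\lambda_k)$ is nonzero. Choose $\theta^*$ with coefficients $c_k$ proportional to $\overline{p(\lambda_k)}$ and $\|c\|=1$. This is a real function of norm at most $1$. The value of $p(A)\theta^*$ at $u=0$ is $(\sum_{k\in J}|p(\lambda_k)|^2)^{1/2}$. Now (8) and (11) give (9).

For (10), admissibility implies $|\lambda_k|\le1/2$ and $\ell|\lambda_k|^2\le1$. Put $s=\tau_v/\ell$. We use $\alpha_{v,t}\le1$ and the inequality $|\log(1-z)+z|\le|z|^2$ for $|z|\le1/2$. They give
$$p_v(\lambda_k)=e^{-\tau_v\lambda_k+\xi},\qquad |\xi|\le s\,\ell|\lambda_k|^2\le s.$$
Since $|e^{-\tau_v\lambda_k}|=e^{-2s}$,
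$$|p_v(\lambda_k)-e^{-\tau_v\lambda_k}|\le se^{-s}\,\ell|\lambda_k|^2 .$$
Finally, $se^{-s}\le1-e^{-2s}\le1-p_v(2/\ell)$. Multiply by $|w_v|$ and sum over $v$. ∎

The last lemma limits the cancellation that any weights can produce. It is a discrete form of a known inequality for exponential sums [16], [17].

**Lemma 7.** Let $(q_k)_{k\in\mathbb Z}$ be a linear combination of $n$ sequences $k\mapsto z^k$ with $z\ne0$. For every integer $m\ge0$,
$$\sum_{|k|\le m}|q_k|^2\ge\frac{m+1}n|q_0|^2 .$$

*Proof.* Restricted to $\{0,\dots,m\}$, these sequences span a subspace of dimension at most $n$. The orthogonal projection onto it has trace at most $n$. Some diagonal entry, say the $j$th, is therefore at most $n/(m+1)$.

Every $x$ in the subspace then satisfies $|x_j|^2\le\frac n{m+1}\|x\|^2$. Apply this to $x_k=q_{k-j}$, which lies in the subspace. ∎

We can now prove Theorem 1.

**Proof of part (a).** Write $\mathcal E=\mathcal E_\gamma$. Since $p(0)=1$, there is a smallest $\ell\in\{2,4,8,\dots\}$ with $p(2/\ell)\ge1/2$. If $\ell>2$, minimality gives $W(4/\ell)>1/2$. Lemma 4 yields
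$$\mathcal E\ge\frac1{2\ell},\qquad \mathcal E\ge\frac\ell{16NT}.\tag{12}$$
For $\ell=2$, the second bound follows from the first. Multiplying the two bounds gives $\mathcal E\gtrsim(NT)^{-1/2}$, the first term of (1).

Let $M=\min\{\ell^{1/3},H^{1/2}\}$. We claim that
$$\text{(i)}\quad \mathcal E\gtrsim\frac M{N\ell}\qquad\text{or}\qquad\text{(ii)}\quad \mathcal E\gtrsim\frac{M^2\ell}{N^2T}.$$
If $M<200$, then (i) follows from (12). If $W(2/\ell)>M/\sqrt N$, then (ii) follows from Lemma 4.

In the remaining case, take $m=\lfloor M/200\rfloor\ge1$ and $J=\{-m,\dots,m\}$. This set is admissible, because $1+m^2\le2m^2$ and $\sum_{k\in J}(1+k^2)\le6m^3$. By (10),
$$|p(\lambda_k)-q_k|\le\frac{W(2/\ell)}{500M}\qquad(k\in J).\tag{13}$$
The right side is at most $1/(500\sqrt N)$. In particular, $|q_0|\ge0.49$.

The sequence $q$ combines at most $N+1\le2N$ exponentials. Lemma 7 and the triangle inequality give
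$$\Big(\sum_{k\in J}|p(\lambda_k)|^2\Big)^{1/2}\ge0.49\sqrt{\frac m{2N}}-\frac{\sqrt{3m}}{500\sqrt N}\ge\frac13\sqrt{\frac mN}.$$
Now (9) gives (i), proving the claim.

It remains to eliminate $\ell$ using (12). There are three cases.

- If $M=H^{1/2}$, either alternative gives $\mathcal E^2\gtrsim H^{1/2}/(N^2T)$.
- If $M=\ell^{1/3}$ and (i) holds, then
$$\mathcal E^5\gtrsim\Big(\frac1{N\ell^{2/3}}\Big)^3\Big(\frac\ell{NT}\Big)^2=\frac1{N^5T^2}.$$
- If $M=\ell^{1/3}$ and (ii) holds, then
$$\mathcal E^8\gtrsim\Big(\frac{\ell^{5/3}}{N^2T}\Big)^3\frac1{\ell^5}=\frac1{N^6T^3},$$
so $\mathcal E\gtrsim N^{-3/4}T^{-3/8}\ge N^{-1}T^{-2/5}$.

Each case gives the second term of (1).

Finally, suppose the agents are identical and $w_v=1/N$. Then $W(2/\ell)\le1$, and $|q_k|=q_0$ for every $k$. If $M\ge200$, the same set $J$ and (13) give $|p(\lambda_k)|\ge0.49$ on $J$, so $\mathcal E\gtrsim M/\ell$ by (9). If $M<200$, this follows from (12). Combining it with $\mathcal E\gtrsim\ell/(NT)$ gives
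$$\mathcal E\gtrsim\min\{(NT)^{-2/5},H^{1/4}(NT)^{-1/2}\}\asymp\mathcal R(1,NT).$$
∎

**Proof of part (b).** Since $N+h\le2T$, we have $\alpha\le1/2$. Put $\tau=\alpha T$. Choose the $T_v$ independently and uniformly among the integers in $[T/2,T]$.

Write $\rho\le\rho_0+\rho_1$, where
$$\rho_0(y)=|Ee^{iyT_1/T}|,\qquad \rho_1(y)=\Big|\frac1N\sum_v\big(e^{iyT_v/T}-Ee^{iyT_v/T}\big)\Big|.$$
Summing a geometric series gives $\rho_0(y)\le\min\{1,2\pi/|y|\}$, so $\int\rho_0^2\lesssim1$. Independence gives $E\rho_1^2\le1/N$ and $E\rho_1^4\lesssim1/N^2$.

Suppose first that $h=H^{1/2}$. Then the right side of (5) has expectation $O(1+h/N)$.

Suppose next that $h=T^{1/5}$. Considering whether $\rho_1\le\rho_0$ or not, we obtain
$$\rho^2\,\mathbf 1\{|y|\le L\rho\}\le4\rho_0^2+\min\Big\{4\rho_1^2,\frac{16L^2\rho_1^4}{y^2}\Big\}.$$
Therefore
$$E\,\mathcal I(L)\lesssim1+\int_{\mathbb R}\min\Big\{\frac1N,\frac{L^2}{N^2y^2}\Big\}dy\lesssim1+\frac L{N^{3/2}}.$$
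Take $L=\tau^{1/3}\sqrt N$. The right side of (4) then has expectation $O(1+\tau^{1/3}/N)$. This is $O(1+h/N)$, because $\tau^{1/3}\le(h^5(N+h))^{1/6}\le N+h$.

The right sides of (4) and (5) do not depend on the problem. By Markov's inequality, at least half of all lists therefore satisfy $\tau f(\bar x)\lesssim1+h/N$ for all problems simultaneously. For these lists, (3) gives
$$\mathcal E_\gamma\lesssim\frac{N+h}{N\alpha T}+\frac\alpha N\lesssim\mathcal R(N,T).$$
∎

**Proof of part (c).** Write $\mathcal E=\sup_\gamma\mathcal E_\gamma$ and $\tau=\alpha T$.

*Upper bound.* Here $\rho(y)=|\Psi(e^{iy/Q})|$ has period $2\pi Q$. At most $1+L\rho(y)/(\pi Q)$ translates of $y$ by this period lie in $[-L\rho(y),L\rho(y)]$. Hence
$$\mathcal I(L)\le\int_0^{2\pi Q}\rho^2\Big(1+\frac{L\rho}{\pi Q}\Big)dy\le2\pi Q+2L\kappa .$$
Take $L=(\tau/\kappa)^{1/3}$. For $\alpha\le1/2$, (3) and (4) give
$$\mathcal E\lesssim\frac Q\tau+\Big(\frac\kappa\tau\Big)^{2/3}+\frac\tau{NT}.$$
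Choose $\tau=\kappa^{2/5}(NT)^{3/5}$. For large $T$, we have $\alpha\le1/2$ and the first term is at most the second. The other two terms both equal $(\kappa/(NT))^{2/5}$.

*Lower bound.* Let $\alpha\in(0,1]$ be arbitrary. Then $\tau_v=j_v\tau/Q\in[\tau/2,\tau]$. Apply Lemma 4 with $1/\lambda=\lceil2\max\{1,\tau\}\rceil$, using $1-\lambda\tau_v\le p_v(\lambda)\le e^{-\lambda\tau_v}$. We get
$$\mathcal E\gtrsim\frac1{\max\{1,\tau\}},\qquad\text{and}\qquad \mathcal E\gtrsim\frac\tau{NT}\quad\text{if }\tau\ge1.\tag{14}$$

Set $\ell=4\tau$. The sequence in Lemma 6 becomes
$$q_k=U\Big(\frac k{4Q}\Big),\qquad U(x)=\Psi\big(e^{-1/(2Q)}e^{2\pi ix}\big).$$
It has period $4Q$ and does not depend on $\tau$. Let $\kappa'$ be the mean of $|q_k|^3$ over one period.

We first show that $\kappa'\gtrsim\kappa$. The $L^3$ means of the polynomial $z^Q\Psi(1/z)$ over circles centered at zero are nondecreasing in the radius. Comparing the radii $1$ and $e^{1/(2Q)}$ gives
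$$\|U\|_{L^3[0,1]}\ge e^{-1/2}\kappa^{1/3}.$$

Next we use the classical Marcinkiewicz–Zygmund argument [18]. Let
$$\mathcal F_n(x)=\sum_{|j|<n}(1-|j|/n)e^{2\pi ijx}\ge0$$
be the Fejér kernel. The Fourier coefficients of $2\mathcal F_{2Q}-\mathcal F_Q$ equal $1$ for $|j|\le Q$ and vanish for $|j|\ge2Q$. Hence
$$U(x)=\frac1{4Q}\sum_{k=1}^{4Q}q_k\,(2\mathcal F_{2Q}-\mathcal F_Q)\Big(x-\frac k{4Q}\Big).$$
For either kernel, the weights $\mathcal F(x-k/(4Q))/(4Q)$ sum to $1$, and each has integral $1/(4Q)$. Jensen's inequality gives $\|U\|_{L^3}\le3\kappa'^{1/3}$. Thus $\kappa'\gtrsim\kappa$.

Now choose
$$J=\{k\in\mathbb Z:|k|\le L|q_k|\},\qquad L=(10^{-4}\ell/\kappa')^{1/3}.$$
This set is finite, symmetric and contains $0$. Summing over each residue class modulo $4Q$ gives, as $\tau\to\infty$,
$$\sum_{k\in J}(1+k^2)=\Big(\frac23+o(1)\Big)L^3\kappa',\qquad \sum_{k\in J}|q_k|^2=(2+o(1))L\kappa'.$$
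So $J$ is admissible once $\tau$ is large and $\gamma$ is close enough to $1$. Since $W(2/\ell)\le1$, (10) then gives $\sum_{k\in J}|p(\lambda_k)-q_k|\le0.004$.

By (9), there is a $\tau_0\ge1$, depending only on the pattern, such that
$$\mathcal E\gtrsim\frac{L\kappa'}\ell\gtrsim\Big(\frac\kappa\tau\Big)^{2/3}\qquad\text{for }\tau\ge\tau_0 .$$
Combining this with (14) gives
$$\mathcal E^5\gtrsim\Big(\frac\kappa\tau\Big)^2\Big(\frac\tau{NT}\Big)^2=\Big(\frac\kappa{NT}\Big)^2.$$
If instead $\tau<\tau_0$, then (14) gives $\mathcal E\gtrsim1/\tau_0$, and $1/\tau_0\ge(\kappa/(NT))^{2/5}$ for large $T$. ∎

## V. Conclusion

For one-shot averaging of TD(0) last iterates, identical agents cannot do better than a linear speedup. Staggering their stopping times raises the worst-case speedup to as much as $N^{5/2}$, with no extra samples, memory or messages. No deterministic step-sizes in $[0,1]$ and no linear weights improve on this.

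Our upper bounds rely on independent samples. It remains open whether the same third-moment formula governs TD($\lambda$) under Markov sampling, the setting of [2].
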